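\documentclass[final]{siamltex}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\defl}{\operatorname{defl}}
\newtheorem{asp}[theorem]{Assumption}

\begin{document}

\title{The sensitivity of pointwise observations in an elliptic inverse problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the inverse problem for Darcy flow, the data are often values of the
pressure at interior points. We ask how large the Lipschitz constant of one such
value can be, as a function of the log permeability in the supremum norm, when
the permeability is only known to lie between $K^{-1/2}$ and $K^{1/2}$. The
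domain is bounded and $C^1$, the boundary data are bounded and in $H^1$, and the
sources satisfy the usual integrability conditions for continuity of the pressure.

In three dimensions we prove that, for large $K$, the constant is at most
$\exp(CK^{1/3}(\log K)^{2/3})$. For linear boundary data and no sources we prove
that it is at least $\exp(cK^{1/3})$: there are two smooth isotropic media,
differing everywhere by a relative amount at most $\exp(-cK^{1/3})$, whose
pressures at the observation point differ by a fixed amount. The exponent $1/3$
is therefore optimal. It is smaller than the exponent $1/2$ that governs the
De Giorgi--Nash--Moser estimates.

In two dimensions, without sources, the constant is only $O(\sqrt{\log K})$. In
three dimensions a H\"older norm of the log permeability, when there is one,
enters only through the square root of its logarithm. For flow without sources
these bounds give an approximation theorem for the posterior measure that
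requires no exponential moments of the prior.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Bayesian theory of inverse problems developed in \cite{CDRS09,CDS10,St10}
reduces many questions about the posterior measure to estimates on the map from
the unknown to the data. Approximation of the posterior, in particular, rests on
a local Lipschitz bound whose constant is integrable against the prior. Dashti
and Stuart \cite{DS11} obtained such bounds for groundwater flow. When the data
are bounded functionals of the pressure in $H^1$, their constant involves only
the supremum norm of the log permeability. When the data are point values, it
also involves a H\"older norm. In this paper we determine whether the H\"older
norm is needed, and what happens without it.

Let $D\subset\R^d$, $d=2,3$, and let the pressure $p$ solve
\begin{equation}\label{eq:pde}
-\nabla\cdot(\e^u\nabla p)=f+\nabla\cdot g\ \text{ in }D,\qquad
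p=\phi\ \text{ on }\partial D .
\end{equation}
Fix $x_0\in D$ and consider the observation operator $\cG(u)=p(x_0)$.
Proposition 3.4 of \cite{DS11} gives
\begin{equation}\label{eq:DS}
|\cG(u_1)-\cG(u_2)|\le
C\exp\bigl(c_0\max\{\|u_1\|_\infty,\|u_2\|_{C^\nu}\}\bigr)\|u_1-u_2\|_\infty
\end{equation}
for $c_0>4+(4+2d)/\nu$. This degenerates as $\nu\to0$. We study the quantity
left when regularity is dropped altogether:
$$
L(R)=\sup\Bigl\{\frac{|\cG(u_1)-\cG(u_2)|}{\|u_1-u_2\|_\infty}\ :\
\|u_1\|_\infty,\|u_2\|_\infty\le R,\ u_1\ne u_2\Bigr\}.
$$
Throughout, $R\ge1$, and $K=\e^{2R}$ is the permitted contrast.

The answer depends on the dimension. Under Assumption \ref{asp} below, if $d=2$
then $L(R)\le C\sqrt R\,\e^R$, and $L(R)\le C\sqrt R$ when $f=g=0$. If $d=3$ then,
for large $R$,
\begin{equation}\label{eq:main}
\exp\bigl(cK^{1/3}\bigr)\le L(R)\le\exp\bigl(CK^{1/3}(\log K)^{2/3}\bigr).
\end{equation}
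The upper bound holds for all data covered by that assumption. The lower bound is
proved for $f=g=0$ and $\phi(x)=x_1$. For these data, therefore,
$$
\log\log L(R)=\tfrac23R+O(\log R).
$$
So the H\"older norm in \eqref{eq:DS} can be removed in the plane and cannot be
removed in space. We show, however, that very little of it is needed.

The finiteness of $L(R)$ is a known consequence of the De Giorgi--Nash--Moser
theory; see \cite{Au96,GR01} for the behaviour of H\"older estimates and of
solutions under $L^\infty$ perturbations of the coefficients. That argument bounds
$L(R)$ by a power of $K$ divided by the H\"older exponent of solutions (Lemma
\ref{l:tail} below). With the Harnack inequality of Bombieri and Giusti
\cite{BG72} it gives $\exp(C\sqrt K)$. Guerra \cite{Gu26} recently proved that in
three dimensions the H\"older exponent can be as small as $\exp(-c\sqrt K)$, so
this route cannot be improved. On graphs, changing the conductances by a bounded
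factor can alter harmonic measure drastically \cite{Be91,DP13}. We know of no
earlier upper bound for $L(R)$ below $\exp(C\sqrt K)$ in three dimensions, and of
no earlier lower bound that is superpolynomial in $K$.

The exponent $1/3$ has a simple origin. Follow the diffusion associated with
\eqref{eq:pde} outwards from $x_0$, with the logarithm of the radius as time. In
three dimensions the medium can hold the direction of the particle in a well,
which is the mechanism of Guerra's two-well example. A well that holds for a time
$\e^{n}$ costs $n^2$ units of contrast, so there is room for about $K/n^2$ of them.
Wells can be moved, merged and split, and so can serve as the memory of a
computation. With $n$ wells and time $2^n$ one can run Valiant's amplification
scheme \cite{Va84}, which magnifies the bias of a coin exponentially in $n$. The
balance $n=K/n^2$ gives $n=K^{1/3}$.

The use of amplification with few memory states, and the fact that few states
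limit amplification, come from the coin problem for branching programs
\cite{BV10,St13}. Appendix \ref{app:convex} proves a geometric counterpart of the
latter fact, in a form that tolerates approximate states. We also use
optimized radial cutoffs and slicing by spheres as in \cite{BS21}, the radially
anisotropic ball of \cite{PS72,Sch83}, and the approximation of matrix
coefficients by scalar ones due to Marino and Spagnolo \cite{MS69}.

Section \ref{sec:green} recalls the elliptic theory that we need and reduces
Lipschitz bounds to an integral involving the Green function. Section
\ref{sec:est} states the main theorems and proves the upper bounds. Section
\ref{sec:lower} contains the construction behind the lower bound. Section
\ref{sec:post} gives an application to the posterior measure, and Section
\ref{sec:concl} concludes.

\section{The Green function and the sensitivity integral}\label{sec:green}

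We work under the following conditions, which are implied by those of
\cite[Proposition 3.4]{DS11}.

\begin{asp}\label{asp}
The set $D\subset\R^d$, $d=2,3$, is a bounded domain with $C^1$ boundary and
$x_0\in D$. For some finite $r>d/2$ we have $f\in L^r(D)$ and $g\in L^{2r}(D)$.
Finally $\phi\in H^1(D)\cap L^\infty(D)$.
\end{asp}

Write $a=\e^u$, where $\|u\|_\infty\le R$, and set
$$
\gamma=1-\frac d{2r},\qquad
\cN_0=\e^R(\|f\|_{L^r}+\|g\|_{L^{2r}}),\qquad
\cN=\|\phi\|_{H^1}+\|\phi\|_\infty+\cN_0 .
$$
Unless stated otherwise, the positive constants $c,C$ depend only on $D$, $x_0$
and $r$. In this section and the next we put $x_0=0$, write $B_\rho$ for balls
centred there, and fix $\rho_*\le1/2$ with $B_{4\rho_*}\subset D$. A solution with
$f=g=0$ is called $a$-harmonic.

\subsection{Classical estimates}

Solutions are continuous in $D$, and
\begin{equation}\label{eq:sup}
\|p\|_\infty\le\|\phi\|_\infty+C\cN_0,\qquad \int_Da|\nabla p|^2\le C\e^R\cN^2;
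\end{equation}
see \cite[Chapter 8]{GT83}. By scaling, the solution in $B_\rho$, $\rho\le\rho_*$,
with zero boundary values is bounded by $C\cN_0\rho^\gamma$. A positive
$a$-harmonic function in a ball satisfies Harnack's inequality on the concentric
half ball with constant $\exp(C\sqrt K)$ \cite{BG72}.

Call $\alpha\in(0,\gamma/2]$ {\em admissible in $B_\rho$} if
$\osc_{B_{\rho_2}}v\le C(\rho_2/\rho_1)^\alpha\osc_{B_{\rho_1}}v$ whenever
$\rho_2\le\rho_1\le\rho$ and $v$ is $a$-harmonic in $B_{\rho_1}$. We may take
\begin{equation}\label{eq:alpha}
\alpha=\e^{-C\sqrt K}\ \text{ always},\qquad
\alpha=c\ \text{ if }\osc_{B_\rho}u\le3,\qquad
\alpha=c/K\ \text{ if }d=2 .
\end{equation}
The first two choices follow from Harnack's inequality. For the third, the maximum
principle on circles and Caccioppoli's inequality give
$$
(\osc_{B_{\rho_2}}v)^2\log\frac{\rho_1}{2\rho_2}
\le2\pi\int_{B_{\rho_1/2}}|\nabla v|^2\le CK(\osc_{B_{\rho_1}}v)^2,
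$$
so the oscillation halves over $CK$ dyadic scales.

Let $G$ be the Dirichlet Green function of $-\nabla\cdot a\nabla$ with pole $0$, and
let $G^\tau=\min\{G,\tau\}$. Then $G^\tau/\tau$ is the capacitary potential of the
compact set $\{G\ge\tau\}$, which has capacity $1/\tau$ \cite{LSW63}. Thus there
is a probability measure $\omega_\tau$ on $\{G=\tau\}$ such that
\begin{equation}\label{eq:omega}
\int_Da\nabla G^\tau\cdot\nabla v=\int v\,\ud\omega_\tau,\qquad
v\in H^1_0(D)\cap C(D).
\end{equation}
Testing the equation for $G$ with $v\,b(G)$, where $b$ is Lipschitz and vanishes for
large arguments, gives the coarea formula
\begin{equation}\label{eq:coarea}
a|\nabla G|^2\,\ud x=\int_0^\infty\omega_\tau\,\ud\tau .
\end{equation}
If $d=3$, the reciprocal of the capacity of $\overline B_\rho$ lies between the
minimum and the maximum of $G$ on $\partial B_\rho$. Harnack's inequality then gives
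\begin{equation}\label{eq:Theta}
\Theta^{-1}\le|x|\,G(x)\le\Theta\quad\text{in }B_{\rho_*},\qquad\Theta=\e^{C\sqrt K}.
\end{equation}

\subsection{Reduction to an integral}

Define the sensitivity integral
$$
S(u)=\int_Da|\nabla p|\,|\nabla G|,
$$
and put $\Xi(\rho)=1/\rho$ if $d=3$ and $\Xi(\rho)=\log^2(2/\rho)$ if $d=2$.

\begin{lemma}\label{l:tail}
Let $\rho\le\rho_*$. Then
\begin{equation}\label{eq:Gen}
\int_{D\setminus B_\rho}a|\nabla G|^2\le CK^{3/2}\,\Xi(\rho).
\end{equation}
Let $\alpha$ be admissible in $B_\rho$, and let $v\in H^1(B_\rho)$ be a bounded
solution there of the differential equation in \eqref{eq:pde}. Then, for
$\varrho\le\rho/2$,
\begin{equation}\label{eq:tail}
\int_{B_\varrho\setminus B_{\varrho/2}}a|\nabla v|\,|\nabla G|\le
CK\Bigl(\sup_{B_\rho}|v|+\cN_0\rho^\gamma\Bigr)
\Bigl(\frac\varrho\rho\Bigr)^\alpha\Bigl(\log\frac2\varrho\Bigr)^{3-d}.
\end{equation}
\end{lemma}

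\begin{proposition}\label{p:S}
For all $u_1,u_2\in L^\infty(D)$,
\begin{equation}\label{eq:lip}
|\cG(u_1)-\cG(u_2)|\le\sup_{0\le s\le1}S\bigl(su_1+(1-s)u_2\bigr)\,\|u_1-u_2\|_\infty .
\end{equation}
Moreover, if $\|u\|_\infty\le R$ and $\rho\le\rho_*$, then
\begin{equation}\label{eq:outer}
\int_{D\setminus B_\rho}a|\nabla p|\,|\nabla G|\le C\cN\bigl(R+\log\Xi(\rho)\bigr)^{1/2}.
\end{equation}
\end{proposition}

\begin{proof}[of Lemma \ref{l:tail}]
By \eqref{eq:omega}, $\int|\nabla G^\tau|^2\le\e^R\tau$. The inequalities of Sobolev
and Trudinger therefore bound $|\{G\ge\tau\}|$ by $C(\e^R/\tau)^3$ if $d=3$ and by
$C\exp(-c\e^{-R}\tau)$ if $d=2$. In both cases
$\int_{B_\rho}G^2\le CK\rho^2\,\Xi(\rho)$. Caccioppoli's inequality, with a cutoff
that vanishes on $B_{\rho/2}$ and equals one outside $B_\rho$, gives \eqref{eq:Gen}.

Let $\mathcal M=\sup_{B_\rho}|v|+\cN_0\rho^\gamma$, and let $v_k$ be the $a$-harmonic
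replacement of $v$ in $B_{2^{-k}\rho}$. Then $|v-v_k|\le C\cN_0(2^{-k}\rho)^\gamma$.
Write $v=v_0+\sum_{i=1}^k(v_i-v_{i-1})+(v-v_k)$ and apply admissibility to each
$a$-harmonic term. Since $\alpha\le\gamma/2$, this gives
$\osc_{B_{2^{-k}\rho}}v\le C\mathcal M2^{-k\alpha}$. Caccioppoli's inequality now yields
$$
\int_{B_\varrho}a|\nabla v|^2\le C\e^R\mathcal M^2\varrho^{d-2}(\varrho/\rho)^{2\alpha}.
$$
Combining this with \eqref{eq:Gen} by Cauchy--Schwarz proves \eqref{eq:tail}.
\end{proof}

\begin{proof}[of Proposition \ref{p:S}]
Let $\tilde p$ be the solution for $\tilde a=\e^{\tilde u}$. By \eqref{eq:omega},
$$
\int(\tilde p-p)\,\ud\omega_\tau=\int(a-\tilde a)\nabla\tilde p\cdot\nabla G^\tau .
$$
Letting $\tau\to\infty$ gives
$|\cG(\tilde u)-\cG(u)|\le(\e^{\|\tilde u-u\|_\infty}-1)\int a|\nabla\tilde p||\nabla G|$.
As $\tilde u\to u$ in $L^\infty$, the last integral tends to $S(u)$. Indeed
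$\nabla\tilde p\to\nabla p$ in $L^2$, and the two energy bounds in the preceding
proof show that small balls contribute uniformly little. Integrating along the
segment proves \eqref{eq:lip}.

Next test \eqref{eq:pde} with $pG^\tau$ and use Young's inequality on the term
$G^\tau g\cdot\nabla p$. This gives
\begin{align*}
\int G^\tau a|\nabla p|^2
&\le\int\bigl(2fp+|g|^2/a\bigr)G^\tau-2\int pg\cdot\nabla G^\tau
-\int a\nabla(p^2)\cdot\nabla G^\tau\\
&=\int(v-p^2)\,\ud\omega_\tau,
\end{align*}
where $v$ solves \eqref{eq:pde} with data $(2fp+|g|^2/a,\,2pg,\,\phi^2)$. By
\eqref{eq:sup}, $|v|\le C\cN^2$. Hence $\int(G+\e^{-R})a|\nabla p|^2\le C\cN^2$. On
the other hand, \eqref{eq:coarea} and \eqref{eq:Gen} give, for every $\tau>0$,
$$
\int_{D\setminus B_\rho}\frac{a|\nabla G|^2}{G+\e^{-R}}
\le\log(1+\e^R\tau)+C\tau^{-1}K^{3/2}\,\Xi(\rho).
$$
Take $\tau=K^{3/2}\Xi(\rho)$ and apply Cauchy--Schwarz to obtain \eqref{eq:outer}.
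\end{proof}

\section{Bounds on the Lipschitz constant}\label{sec:est}

We now state the main results. Assumption \ref{asp} is in force, $R\ge1$ and
$K=\e^{2R}$. We write $[u]_\nu$ for the H\"older seminorm of order $\nu\in(0,1]$.

\begin{theorem}\label{t:upper}
Let $d=3$. If $\|u_1\|_\infty,\|u_2\|_\infty\le R$, then
$$
|\cG(u_1)-\cG(u_2)|\le\cN\exp\bigl(CK^{1/3}(\log K)^{2/3}\bigr)\|u_1-u_2\|_\infty .
$$
\end{theorem}

\begin{theorem}\label{t:lower}
Let $d=3$, $f=g=0$ and $\phi(x)=x_1$. For every sufficiently large $R$ there are
$u_1,u_2\in C^\infty(\overline D)$ with $\|u_1\|_\infty,\|u_2\|_\infty\le R$ such that
$$
\|u_1-u_2\|_\infty\le\exp(-cK^{1/3}),\qquad|\cG(u_1)-\cG(u_2)|\ge c .
$$
\end{theorem}

\begin{theorem}\label{t:mild}
If $\|u_1\|_\infty,\|u_2\|_\infty\le R$, then
$|\cG(u_1)-\cG(u_2)|\le C\cN\ell\,\|u_1-u_2\|_\infty$, where:
\begin{itemize}
\item[i)] $\ell=\sqrt R$ if $d=2$;
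\item[ii)] $\ell=\bigl(R+\nu^{-1}\log(2+[u_2]_\nu)\bigr)^{1/2}$ if $d=3$ and
$u_2\in C^\nu(\overline D)$.
\end{itemize}
The constant $C$ does not depend on $\nu$.
\end{theorem}

\begin{corollary}\label{c:fernique}
Consider the condition that for every $\eps>0$ there is $C_\eps$ with
$$
|\cG(u_1)-\cG(u_2)|\le
C_\eps\exp\bigl(\eps\max\{\|u_1\|_\infty^2,\|u_2\|_\infty^2\}\bigr)\|u_1-u_2\|_\infty .
$$
This is the condition on $\cG$ in \cite[Assumption 2.5]{DS11} when all three norms
there are the supremum norm. It holds on $L^\infty(D)$ if $d=2$. For $d=3$ and the
data of Theorem \ref{t:lower} it fails, even for smooth $u_1,u_2$ and even if the
squares are replaced by any other power.
\end{corollary}

The corollary is immediate from Theorems \ref{t:lower} and \ref{t:mild}. We prove
Theorems \ref{t:mild} and \ref{t:upper} in this section, and Theorem \ref{t:lower}
in the next.

\subsection{Planar media and H\"older continuous media}

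\begin{proof}[of Theorem \ref{t:mild}]
{\it i}) Sum \eqref{eq:tail} over dyadic annuli, with $\rho=\rho_*$ and
$\alpha=c/K$. For $k_0=\lceil C_1K^2\rceil$ with $C_1$ large, the contribution of
$B_{2^{-k_0}\rho_*}$ to $S(u)$ is at most
$CK\cN\sum_{k\ge k_0}k2^{-ck/K}\le C\cN$. Since $\log\Xi(2^{-k_0}\rho_*)\le CR$,
the rest is at most $C\cN\sqrt R$ by \eqref{eq:outer}. Now apply \eqref{eq:lip}.

{\it ii}) By \eqref{eq:sup} we may assume $\|u_1-u_2\|_\infty\le1$. Put
$\rho=\rho_*(2+[u_2]_\nu)^{-1/\nu}$. Every $u$ on the segment from $u_1$ to $u_2$
has oscillation at most $3$ on $B_\rho$, so $\alpha=c$ is admissible there. By
\eqref{eq:tail}, the ball of radius $K^{-C_1}\rho$ contributes at most $C\cN$ to
$S(u)$ if $C_1$ is large. By \eqref{eq:outer}, its complement contributes at most
$C\cN\ell$.
\end{proof}

\subsection{Bounded media in three dimensions}

Let $d=3$, and set
$$
\rho=\rho_*\e^{-K},\qquad\tau_j=\frac{4\Theta}{\rho}(4\Theta^2)^j,\qquad
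\Sigma_j=\{\tau_{j-1}<G\le\tau_j\}.
$$
By \eqref{eq:Theta} and the maximum principle,
$B_{\rho/(4\Theta^2)}\subset\{G>\tau_0\}$ and $\{G\ge\tau_0\}\subset B_{\rho/2}$.
The main estimate is the following.

\begin{proposition}\label{p:core}
Let $v$ be $a$-harmonic in $B_\rho$ with $0\le v\le1$, and put
$s_j=\int_{\Sigma_j}a|\nabla v||\nabla G|$. Then
$$
\sum_{j\ge1}s_j\le\exp\bigl(CK^{1/3}(\log K)^{2/3}\bigr).
$$
\end{proposition}

\begin{proof}[of Theorem \ref{t:upper}]
In $B_\rho$ write $p=p^0+p'$, with $p^0$ the $a$-harmonic replacement of $p$. Then
$|p^0|\le C\cN$ and $|p'|\le C\cN\rho^\gamma$. By \eqref{eq:outer}, the set
$\{G\le\tau_0\}$ contributes at most $C\cN\sqrt K$ to $S(u)$. On $\{G>\tau_0\}$ the
contribution of $p'$ is at most $CK\e^{C\sqrt K}\cN\rho^\gamma\le C\cN$, by
\eqref{eq:tail} and \eqref{eq:alpha}. Proposition \ref{p:core}, applied to an affine
function of $p^0$, bounds the contribution of $p^0$. The result follows from
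\eqref{eq:lip}.
\end{proof}

We prepare for the proof of Proposition \ref{p:core}. Each $\Sigma_j$ is covered by
$O(\sqrt K)$ dyadic annuli. Thus \eqref{eq:tail}, with $\cN_0=0$ and
$\alpha=\e^{-C\sqrt K}$, gives an integer $j_0\le\e^{C\sqrt K}$ such that
\begin{equation}\label{eq:crude}
s_j\le CK^{3/2}\ \text{ for all }j,\qquad\sum_{j>j_0}s_j\le1 .
\end{equation}
In particular we may assume that $K$ is large.

We record the distribution of $v$ on each level set of $G$ by the function
$$
U_\tau(\lambda)=\int|v-\lambda|\,\ud\omega_\tau,\qquad\lambda\in[0,1],\quad\tau\ge\tau_0 .
$$
It is convex and $1$-Lipschitz, with values in $[0,1]$. Let $\tau_0\le\tau<\tau'$,
and let $W=G^{\tau'}-G^\tau$, which has compact support in $B_\rho$. For Lipschitz
$F$, \eqref{eq:omega} gives
$$
\int F(v)\,\ud(\omega_\tau-\omega_{\tau'})=-\int a\nabla F(v)\cdot\nabla W .
$$
Take $F=\frac12\int_0^1|\cdot-\lambda|\psi(\lambda)\,\ud\lambda$ with $\psi$
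continuous, and test the equation for $v$ with $F'(v)W$. We find
\begin{equation}\label{eq:local}
\int\psi(v)\,(G^{\tau'}-G^\tau)\,a|\nabla v|^2
=\frac12\int_0^1\psi\,(U_\tau-U_{\tau'})\,\ud\lambda .
\end{equation}
This is an identity between measures, so it extends to bounded Borel $\psi$. It
shows that $U_\tau$ decreases with $\tau$. Taking instead $F=|\cdot-\lambda|$, we obtain
\begin{equation}\label{eq:step}
0\le U_{\tau_{j-1}}-U_{\tau_j}\le s_j .
\end{equation}

The {\em deflection} of a convex function $U$ on $I=[\lambda,\lambda']$ is
$$
\defl(U,I)=\tfrac12\bigl(U(\lambda)+U(\lambda')\bigr)-U\bigl(\tfrac12(\lambda+\lambda')\bigr).
$$
If $d_I$ denotes the distance to $\R\setminus I$, then
\begin{equation}\label{eq:tent}
\defl(U_\tau,I)=\int d_I(v)\,\ud\omega_\tau .
\end{equation}
An interval whose deflection is much larger than $s_j$ describes a well, that is,
a part of the flux that hardly mixes with the rest while crossing $\Sigma_j$. The
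next lemma counts the wells. Intervals are called nonoverlapping if their interiors
are disjoint.

\begin{lemma}\label{l:wells}
There is $C_0$ such that the following holds. Suppose that $K\ge C_0$,
$\beta\ge K^{C_0}$ and $s_j\ge1/j_0$. Then there are at most
$2+C_0K\log K/(\log\beta)^2$ nonoverlapping intervals $I\subset[0,1]$ with
$\defl(U_{\tau_j},I)\ge\beta s_j$.
\end{lemma}

\begin{proof}
Put $h=s_j$ and $\tau=\tau_j$. Dilate by the factor $\tau/\Theta$, and divide $G$
and its levels by the same factor. In three dimensions this preserves $s_j$,
$U_\tau$ and \eqref{eq:omega}--\eqref{eq:Theta}. After the dilation $\tau=\Theta$,
the measure $\omega_\tau$ is supported in $\overline B_1$, and $G^\tau=G$ outside
$B_1$. On $B_2$ we have $2\tau_{j-1}\le G^\tau\le\tau$. Hence
$\log(\tau/G^\tau)\le C\sqrt K$ there and, by \eqref{eq:local} and \eqref{eq:step},
\begin{equation}\label{eq:local2}
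\int_{B_2}\psi(v)\,G^\tau a|\nabla v|^2\le h\int_0^1\psi\,\ud\lambda,\qquad\psi\ge0 .
\end{equation}

{\it Step 1: a test function for each interval.} Let $I$ be one of the intervals.
Put $\chi=\sqrt{d_I+h}-\sqrt h$ and $\varphi=\chi(v)$. Then
$(d_I-h)/2\le\chi^2\le1$ and $\int(\chi')^2\le\frac12\log(1+1/h)\le C\sqrt K$. By
\eqref{eq:tent} and \eqref{eq:local2},
$$
m:=\int\varphi^2\,\ud\omega_\tau\ge\frac{(\beta-1)h}2\ge\e^{-C\sqrt K},\qquad
\cE:=\int_{B_2}G^\tau a|\nabla\varphi|^2\le\frac{C\sqrt K\,m}\beta .
$$

{\it Step 2: the well meets many spheres.} Let $\xi\in H^1_0(B_2)$ be bounded and
continuous, and write
$$
Y=\int\xi^2a|\nabla G^\tau|^2/G^\tau,\qquad Z=\int G^\tau a|\nabla\xi|^2 .
$$
The function $\xi^2\log(\tau/G^\tau)$ vanishes on the support of $\omega_\tau$.
Using it in \eqref{eq:omega} gives $Y\le C\sqrt K\sqrt{YZ}$, so $Y\le CKZ$. Using
$\xi^2$ gives $\int\xi^2\,\ud\omega_\tau\le2\sqrt{YZ}$. Therefore
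\begin{equation}\label{eq:hardy}
\int\xi^2\,\ud\omega_\tau+\int a\bigl|\nabla(\xi\sqrt{G^\tau})\bigr|^2\le CKZ .
\end{equation}
Let $\zeta=\varphi\sqrt{G^\tau}$, and for $1\le\varrho<2$ define
$$
E(\varrho)=m+\int_{B_\varrho}|\nabla\zeta|^2,\qquad
M(\varrho)=\int_{\partial B_\varrho}\zeta^2,\qquad
J(\varrho)=\int_\varrho^2\frac{\ud\varrho'}{M(\varrho')} .
$$
Apply \eqref{eq:hardy} to $\xi=\eta(|x|)\varphi$, where $\eta$ is Lipschitz,
$\eta=1$ on $[0,\varrho]$ and $\eta(2)=0$. This gives
$E(\varrho)\le CK^2\bigl(\cE+\int_\varrho^2(\eta')^2M\bigr)$. For $C_0$ large the
term containing $\cE$ is at most $m/2$ and can be absorbed. Minimizing over $\eta$,
we get
\begin{equation}\label{eq:EJ}
E(\varrho)J(\varrho)\le CK^2 .
\end{equation}
We have $E\ge m\ge\e^{-C\sqrt K}$. Since $M\le C\Theta$, we also have
$J\ge\e^{-C\sqrt K}$ on $[1,3/2]$. By \eqref{eq:EJ}, the monotone functions
$\log E$ and $\log J$ therefore vary by at most $C\sqrt K$ on $[1,3/2]$.

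Chebyshev's inequality now gives a set of radii in $[1,3/2]$, of measure at least
$1/4$, on which
$$
E'\le C\sqrt K\,E,\qquad 1/M\le C\sqrt K\,J,\qquad
\int_{\partial B_\varrho}G|\nabla\varphi|^2\le C\e^R\cE .
$$
Call these radii good for $I$. At a good radius \eqref{eq:EJ} gives
$m\le E\le CK^{5/2}M$, and consequently
\begin{equation}\label{eq:good}
\int_{\partial B_\varrho}|\nabla\zeta|^2\le CK^3M,\qquad
\int_{\partial B_\varrho}G|\nabla\varphi|^2\le CK^4M/\beta .
\end{equation}

{\it Step 3: the cost of a well on one sphere.} Fix a good radius, discarding a
null set so that the functions involved belong to $H^1(\partial B_\varrho)$. By
\eqref{eq:good} and Sobolev's inequality,
$\int_{\partial B_\varrho}\zeta^4\le CK^6M^2$. By the Paley--Zygmund inequality,
$\zeta^2\ge cM$ on a set of area at least $cK^{-6}$. Put $\vartheta=K^4M/\beta$ and
$z=\log(1+\zeta^2/\vartheta)$. Then $z\ge\frac12\log\beta$ on that set, and
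$$
|\nabla z|\le{\bf1}_{\{\varphi>0\}}|\nabla\log G|+\sqrt{G/\vartheta}\,|\nabla\varphi| .
$$
The last term has norm at most $C$ in $L^2(\partial B_\varrho)$, by \eqref{eq:good}.

Suppose that $\{\varphi>0\}$ occupies at most half of the sphere. Then $z$ vanishes
on half of the sphere, and Trudinger's inequality gives
$\int_{\partial B_\varrho}\exp(cz^2/\|\nabla z\|^2)\le C$, with the norm taken in
$L^2(\partial B_\varrho)$. It follows that $\|\nabla z\|^2\ge c(\log\beta)^2/\log K$.
For $C_0$ large we conclude that
\begin{equation}\label{eq:cost}
\int_{\partial B_\varrho\cap\{\varphi>0\}}|\nabla\log G|^2\ge c\,\frac{(\log\beta)^2}{\log K}.
\end{equation}

{\it Step 4: counting.} Suppose there are $n$ intervals. Their sets $\{\varphi>0\}$
are disjoint, so on each sphere at most one of them occupies more than half the
area. Summing \eqref{eq:cost} over intervals and integrating over good radii gives
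$$
c\Bigl(\frac n4-\frac12\Bigr)\frac{(\log\beta)^2}{\log K}
\le\int_{B_{3/2}\setminus B_1}|\nabla\log G|^2\le CK .
$$
The last inequality follows by testing the equation for $G$ with $\eta^2/G$, where
$\eta$ is a cutoff supported in $B_2\setminus B_{1/2}$. This proves the lemma.
\end{proof}

\begin{proof}[of Proposition \ref{p:core}]
Choose $\log\beta=K^{1/3}(\log K)^{2/3}$. For large $K$, Lemma \ref{l:wells}
applies and bounds the number of intervals by an integer $w$ with
$$
2\le w\le CK^{1/3}(\log K)^{-1/3}.
$$
By \eqref{eq:crude}, the indices with $j>j_0$ or $s_j<1/j_0$ contribute at most $2$
to the sum. Divide the remaining indices into $O(\sqrt K)$ classes
$\{j:h\le s_j<2h\}$, where $1/j_0\le h\le CK^{3/2}$. Fix one class and put
$H=32\beta h$. For $j$ in the class, $U_{\tau_j}$ has at most $w$ nonoverlapping
intervals of deflection at least $H/16$.

Cut the class into consecutive blocks. A block with first index $i$ consists of
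all $j\ge i$ in the class with $\max(U_{\tau_i}-U_{\tau_j})<H$. If $H>1$ there is
only one block. Otherwise apply Lemma \ref{l:convex} to the functions at the first
indices of the blocks, in reverse order. In either case there are at most $1+A/H$
blocks, where $A=(CK)^{w+1}$.

Consider a block with first index $i$ and last index $i'$, and let $T$ be the block
without its first two indices. Working from left to right, we can cut $[0,1]$ into
at most $w+1$ intervals $I$ with $\defl(U_{\tau_i},I)\le H/16$. For
$\tau_i\le\tau\le\tau_{i'}$ we have $U_{\tau_i}-H\le U_\tau\le U_{\tau_i}$, and so
$\defl(U_\tau,I)\le2H$. Put $\psi=H+\sum_Id_I$. By \eqref{eq:coarea} and
\eqref{eq:tent}, for $j\in T$,
$$
\int_{\Sigma_j}\psi(v)\frac{a|\nabla G|^2}G
=\int_{\tau_{j-1}}^{\tau_j}\int\psi(v)\,\ud\omega_\tau\frac{\ud\tau}\tau\le CwH\sqrt K .
$$
On these sets $\Sigma_j$ we have $G\le2(G^{\tau_{i'}}-G^{\tau_i})$. Thus
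\eqref{eq:local} gives
$$
\sum_{j\in T}\int_{\Sigma_j}\frac{Ga|\nabla v|^2}{\psi(v)}
\le H\int_0^1\frac{\ud\lambda}\psi\le2(w+1)H\log(1+1/H)\le CwH\sqrt K .
$$
By Cauchy--Schwarz, $|T|h\le\sum_{j\in T}s_j\le CwH\sqrt{K|T|}$. Hence each block
has at most $Cw^2\beta^2K$ indices.

The class therefore contributes at most $2h(1+A/H)\,Cw^2\beta^2K\le K^C\beta^2A$.
Both $\log\beta$ and $\log A$ are at most $CK^{1/3}(\log K)^{2/3}$. Summing over the
classes completes the proof.
\end{proof}

\section{A medium that amplifies small perturbations}\label{sec:lower}

In this section we prove Theorem \ref{t:lower}. We first build a matrix coefficient
for which the pressure at $x_0$ is close to an expectation for a finite Markov
chain. Appendix \ref{app:iso} then converts it into a scalar one. The notation
introduced here is local to the section.

Let $n$ be a large integer, and set
$$
m=2\lceil\sqrt n\rceil,\qquad\Lambda=4m,\qquad\eps=\frac1{C_1n},\qquad N=\frac\Lambda\eps .
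$$
The integer $C_1$ is fixed in the proof of Proposition \ref{p:sim}. The constants
that appear before it is fixed do not depend on it.

\subsection{The Markov chain and the medium}

The {\em sites} are the points $z\in\Z^2$ with $|z|_\infty\le m$. Let $e=(1,0)$ and
$q\in(0,1)$. A particle on the nonzero sites is subject to two operations:
\begin{itemize}
\item[a)] a {\em move} $z\to z'$, for adjacent nonzero sites, sends a particle at $z$ to $z'$;
\item[b)] a {\em toss} sends a particle at either of $\pm e$ to $e$ with probability
$q$, and to $-e$ otherwise.
\end{itemize}
A particle at any other site stays where it is.

Choose distinct sites $z_1,\dots,z_n$ with even coordinates and positive second
coordinate. These sites, together with $\pm e$ and $\pm me$, are the {\em registers}.
The sites that have an odd coordinate and a positive second coordinate form a
connected set. It contains no register and is adjacent to every register. So for any
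two registers there is a sequence $[z\to z']$ of $O(m)$ moves that takes $z$ to $z'$
and fixes all other registers.

Let $\Pi_0$ be a toss. For $1\le k\le n$, let $\Pi_k$ be the sequence
$$
\Pi_{k-1},\quad[-e\to z_k],\quad\Pi_{k-1},\quad[-e\to z_k],\quad[e\to-e],\quad[z_k\to e].
$$
By induction, $\Pi_k$ fixes $z_j$ for $j>k$, and it takes a particle at $e$ to $e$
with some probability $q_k$ and to $-e$ otherwise. The particle ends at $-e$ exactly
when both copies of $\Pi_{k-1}$ return it to $e$. Hence
\begin{equation}\label{eq:nand}
q_0=q,\qquad q_k=1-q_{k-1}^2 .
\end{equation}
The full program is $\Pi_n$ followed by $[e\to me]$ and $[-e\to-me]$.

Next we express the operations as vector fields. Let $Q_z$ be the unit square
centred at the site $z$, and let $Q_z'=z+[-\frac14,\frac14]^2$. A {\em step} lasts
one unit of time. During a step, a field $V$ equals $3(z-y)$ at the points $y$ of
each square $Q_z$, with the following exceptions:
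\begin{itemize}
\item[-] in the step for the move $z\to z'$, $V=3(z'-y)$ on $Q_z\cup Q_{z'}$;
\item[-] in a {\em gathering} step, $V=-3y$ on $Q_{-e}\cup Q_0\cup Q_e$;
\item[-] in a {\em splitting} step, $V=3(\pm e-y)$ on the part of those three squares
where $\pm y_1>0$.
\end{itemize}
A toss consists of $T=1/\eps$ gathering steps followed by one splitting step. The
program then has $M\le C2^n/\eps$ steps. We run it during the times $-M-1<t<-1$, and
set $V=0$ at all other times and outside the squares.

Write $x=|x|\theta$ and $t=\eps\log|x|$. On part of the unit sphere use the
coordinates $y$, $|y|_\infty<\Lambda/2$, defined by
$$
\theta=\Bigl(\frac{y_1}\Lambda,\ \sqrt b\cos\frac{y_2}\Lambda,\ \sqrt b\sin\frac{y_2}\Lambda\Bigr),
\qquad b=1-\frac{y_1^2}{\Lambda^2}\in\bigl[\tfrac34,1\bigr].
$$
The area element is $\Lambda^{-2}\ud y$. The spherical gradient satisfies
$\Lambda^{-2}|\nabla_Sv|^2=b|\partial_1v|^2+b^{-1}|\partial_2v|^2$, where
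$\partial_i=\partial/\partial y_i$. Dilating by a factor that depends only on $D$
and $x_0$, and translating, we may assume that $B_2\subset D$ and that $x_0$ has
coordinates $(t,y)=(-M-1,e)$. By linearity we may still take $\phi=x_1$.

Let $X=\partial_t+V\cdot\nabla_y$. In $B_1$ define a symmetric matrix field $A$ by
$$
A\nabla v\cdot\nabla v=|x|^{-2}\bigl(\Lambda^2|Xv|^2+|\nabla_Sv|^2\bigr).
$$
Where $V=0$, its radial eigenvalue is $N^2$ and its tangential eigenvalues are $1$.
Outside $B_1$ put $A=N^2\alpha\,\mathrm{Id}$, where $\alpha>0$ solves
$\alpha(\alpha+1)=2/N^2$. Since $1<N^2\alpha<2$ and
$\Lambda|V\cdot\nabla_yv|\le C|\nabla_Sv|$, we have
\begin{equation}\label{eq:ell}
c\,\mathrm{Id}\le A\le CN^2\,\mathrm{Id}\quad\text{in }D .
\end{equation}

Finally, fix a smooth function $\zeta(t,y)$ with values in $[0,1]$ and bounded
gradient. We require that $\zeta=1$ on $\{t\le-1,\ |y_1|\le\frac32,\ |y_2|\le\frac13\}$
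and that $\zeta=0$ outside $\{t<-\frac12,\ |y_1|<2,\ |y_2|<\frac12\}$. For
$s\in[0,1]$ put
$$
\sigma_s=\exp\bigl(s\,\zeta\,{\bf1}_{\{y_1>0\}}\bigr),\qquad q=\frac{\e^s}{1+\e^s},
$$
with $\sigma_s=1$ outside the chart. The jumps of $\sigma_s$ occur only where
$y\in Q_0$ and $y_1=0$. Let $p$ solve $\nabla\cdot(\sigma_sA\nabla p)=0$ in $D$ with
$p=x_1$ on $\partial D$. By the maximum principle, $|p|\le C$.

\begin{proposition}\label{p:sim}
For a suitable $C_1$, and uniformly in $s\in[0,1]$,
$$
p(x_0)=\tfrac14(2q_n-1)+o(1)\qquad\text{as }n\to\infty .
$$
\end{proposition}

\begin{proof}[of Theorem \ref{t:lower}]
The map in \eqref{eq:nand} has the fixed point $q_*=(\sqrt5-1)/2$. On
$[q_*-\frac1{20},q_*+\frac1{20}]$ its inverse $q\mapsto\sqrt{1-q}$ is a contraction
with constant at most $0.9$. So there is $q'$ in this interval, with
$|q'-q_*|\le0.9^n$, whose $n$th iterate is $q_*+\frac1{20}$. The parameters
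$s',s_*\in[0,1]$ that correspond to $q'$ and $q_*$ satisfy $|s'-s_*|\le C\,0.9^n$. By
Proposition \ref{p:sim}, the two pressures at $x_0$ differ by $\frac1{40}+o(1)$.

Now apply Lemma \ref{l:iso} and \eqref{eq:ell}. For large $n$ we obtain smooth
scalar coefficients $a_1,a_2$, with values in $[c,CN^2]$ and
$\|\log a_1-\log a_2\|_\infty\le C\,0.9^n$, whose pressures at $x_0$ differ by at
least $1/50$. Multiplying both coefficients by a constant does not change the
pressures. Since $N^2\le Cn^3$, we can thus arrange $\|\log a_i\|_\infty\le R$ with
$n\ge cK^{1/3}$. Undoing the dilation changes the pressure difference by a fixed factor.
\end{proof}

\subsection{Transport along tubes}

In the chart, the energy of the operator is a constant multiple of
\begin{equation}\label{eq:form}
\int\sigma_s\e^{t/\eps}\bigl(|Xv|^2+b|\partial_1v|^2+b^{-1}|\partial_2v|^2\bigr)\,\ud t\,\ud y .
\end{equation}
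The weight $\e^{t/\eps}=|x|$ is where three dimensions enter. Where the coefficients
are smooth, the equation is $\cL v=0$, with
\begin{equation}\label{eq:L}
\cL v=Xv+\eps\bigl(X^2v+\partial_1(b\partial_1v)+b^{-1}\partial_2^2v\bigr)
+O\bigl(\eps|Xv|+\eps|\nabla_yv|\bigr).
\end{equation}
Where $\sigma_s$ is constant, the last term is exactly $\eps(\nabla_y\cdot V)Xv$.

Let $t_0\in[-M-1,-1]$ be an integer and let $y^0\in Q_z'$. We consider two cases:
\begin{itemize}
\item[(a)] $z\ne0$, and if $z=\pm e$ then $t_0$ is not interior to a toss;
\item[(b)] $z=0$, $y_1^0\ge0$, and $t_0$ is interior to a toss.
\end{itemize}
On each side of the time $t_0$, the field $V$ on $Q_z$ is either $0$ or of the form
$3(z'-y)$. In case (b) we use the formula valid for $y_1>0$. Extend these two affine
fields to all $y$. Let $y^0+\xi(t,y)$ be the position at time $t_0$ of their
trajectory through $(t,y)$, and define the tube
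$$
\mathcal T=\bigl\{(t,y):\ t_0-\tfrac1{100}<t<t_0+1,\ |\xi|_\infty<\tfrac1{100}\bigr\}.
$$
In case (b) we keep only the part where $y_1>0$. On $\mathcal T$ we have
$\xi=k(t)(y-Y(t))$, where $Y$ is the trajectory through $(t_0,y^0)$ and
$\e^{-3}\le k\le\e^3$.

The part of $\mathcal T$ before $t_0$ lies within $\frac13$ of $z$ in the maximum
norm. After $t_0$, unless $V=0$, the tube is swept out by contracting a subset of
$z+[-0.26,0.26]^2$ towards the destination $z'$ of the step. It follows that $V$
agrees with the affine fields on $\mathcal T$, that $X\xi=0$ there, and that
$\sigma_s$ has no jump inside $\mathcal T$. Since $1.26\,\e^{-3}<\frac14$, the
{\em front face} $\{t=t_0+1\}$ lies in $Q_{z'}'$. In case (b) the tube lies in
$\{0<y_1<\frac32,\ |y_2|<\frac13\}$.

\begin{lemma}\label{l:tube}
Let $v$ be a weak subsolution in $\mathcal T$, continuous on its closure, with
$v\le C$. Suppose that $v\le0$ on the front face. In case (b) suppose also that, on
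$\{y_1=0\}$, either $v\le0$ or $v$ satisfies the natural boundary condition for
\eqref{eq:form}. Then, for small $\eps$,
$$
v(t_0,y^0)\le\eta:=C\e^{-c/\eps}.
$$
\end{lemma}

\begin{proof}
For a small constant $\kappa>0$, let
$$
F=\e^{-\kappa(t-t_0)/\eps}\sum_{i=1}^2\cosh(200\kappa\xi_i/\eps).
$$
Then $XF=-\kappa F/\eps$. By \eqref{eq:L},
$\eps\cL F\le(-\kappa+C\kappa^2+C\eps)F\le0$ on each side of $t=t_0$. The flux across
$t=t_0$ is $\sigma_s\e^{t/\eps}XF$, which is continuous. So $F$ is a weak
supersolution in $\mathcal T$.

In case (b), the flux in the direction of increasing $y_1$ is a positive multiple of
$V_1XF+b\partial_1F$. On $\{y_1=0\}$ we have $V_1\ge0$, and $\xi_1\le0$ because
$Y_1\ge0$. This flux is therefore nonpositive there. Thus $F$ is also a
supersolution for the natural boundary condition.

On the lateral faces $F\ge\frac12\e^{\kappa/\eps}$, and on the back face
$F\ge\e^{\kappa/(100\eps)}$. The weak maximum principle gives
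$v\le C\e^{-\kappa/(100\eps)}F$ on the closure of $\mathcal T$. Since $F(t_0,y^0)=2$,
the lemma follows.
\end{proof}

The next lemma shows that a toss has the intended probability, whatever the
position of the particle within its square.

\begin{lemma}\label{l:toss}
Let a toss occupy the times $(t_0,t_0+T+1)$. Suppose that $|p-P_\pm|\le E$ on
$Q_{\pm e}'$ at time $t_0+T+1$, where $|P_\pm|\le1$. Then, at time $t_0$,
$$
\bigl|p-\bigl(qP_++(1-q)P_-\bigr)\bigr|\le E+3(T+1)\eta\quad\text{on }Q_e'\cup Q_{-e}' .
$$
\end{lemma}

\begin{proof}
During the toss, and in the region $\{|y_1|<\frac32,\ |y_2|<\frac13\}$, the form
\eqref{eq:form} is invariant under $y_1\mapsto-y_1$ apart from the factor
$\sigma_s$. That factor equals $\e^s$ for $y_1>0$ and $1$ for $y_1<0$. On
$\{y_1\ge0\}$ define
$$
p^*(t,y)=p(t,-y_1,y_2),\qquad\bar p=qp+(1-q)p^*,\qquad\tilde p=p-p^* .
$$
Both $\bar p$ and $\tilde p$ are solutions for $y_1>0$. On $\{y_1=0\}$ the function
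$\tilde p$ vanishes. Testing the equation for $p$ with even functions shows that
$\bar p$ satisfies the natural boundary condition there.

Let $\bar P=qP_++(1-q)P_-$ and $Q^+=Q_0'\cap\{y_1\ge0\}$. At the end of the toss,
$|\bar p-\bar P|\le E$ on $Q_e'$. Applying case (b) of Lemma \ref{l:tube} $T$ times
gives
\begin{equation}\label{eq:even}
|\bar p-\bar P|\le E+T\eta\quad\text{on }Q^+\text{ at time }t_0+1 .
\end{equation}

During the gathering steps, the odd extension of $\tilde p$ solves the equation with
$\sigma_s$ replaced by $1$. On balls of radius $\eps$, after rescaling, this equation
is uniformly elliptic with uniformly smooth coefficients. The interior gradient
estimate gives $|\tilde p|\le C_2y_1/\eps$ on $Q^+$ at the time $t_1=t_0+T-1$. Put
$$
F_1=C_2\eps^{-1}y_1\e^{3(t-t_1)} .
$$
In the gathering steps $XF_1=0$, so $\cL F_1=\eps\,\partial_1(b\partial_1F_1)\le0$
for $y_1>0$. Hence $\pm\tilde p-F_1$ are subsolutions, bounded above by $C$ and zero
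on $\{y_1=0\}$. Applying Lemma \ref{l:tube} $T-2$ times, we find
\begin{equation}\label{eq:odd}
|\tilde p|\le C_2\eps^{-1}\e^{-3(T-2)}+T\eta\le2T\eta
\quad\text{on }Q^+\text{ at time }t_0+1 .
\end{equation}
In the last inequality we used $T=1/\eps$ and took $c\le1$ in the definition of $\eta$.

Since $p=\bar p+(1-q)\tilde p$ and $p^*=\bar p-q\tilde p$, the bounds \eqref{eq:even}
and \eqref{eq:odd} give $|p-\bar P|\le E+3T\eta$ on all of $Q_0'$ at time $t_0+1$.
One application of case (a) of Lemma \ref{l:tube} finishes the proof.
\end{proof}

\begin{proof}[of Proposition \ref{p:sim}]
We first locate $p$ on the unit sphere. Let $\varrho=\e^{-1/(2\eps)}$. Outside
$B_\varrho$ we have $V=0$ and $\sigma_s=1$. By the choice of $\alpha$, the following
two functions solve the equation there:
$$
P^0=\begin{cases}|x|^\alpha\theta_1,&|x|\le1,\\x_1,&|x|\ge1,\end{cases}\qquad
P^1=\begin{cases}|x|^{-1}-1+\alpha^{-1},&|x|\le1,\\(\alpha|x|)^{-1},&|x|\ge1.\end{cases}
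$$
We have $p=P^0$ on $\partial D$. On $\partial B_\varrho$ we have $|p-P^0|\le C$ and
$P^1\ge1/\varrho$. Hence $|p-P^0|\le C\varrho P^1$ outside $B_\varrho$. In
particular, at $t=0$,
$$
|p-y_1/\Lambda|\le CN^2\e^{-1/(2\eps)}=o(1).
$$
Apply Lemma \ref{l:tube} to the step $(-1,0)$, in which $V=0$. For each nonzero site
$z$ it shows that, on $Q_z'$ at time $-1$, the pressure is within
$\Lambda^{-1}+\eta+o(1)$ of the first coordinate of $z/\Lambda$.

Now go backwards through the program. At each time between operations, compare $p$
on $Q_z'$ with the expected final first coordinate, divided by $\Lambda$, of a
particle that is at $z$ at that time. For a move, and for the sites $z\ne\pm e$
during a toss, Lemma \ref{l:tube} shows that the largest error grows by at most
$\eta$ per step. For the sites $\pm e$ during a toss, Lemma \ref{l:toss} shows that
it grows by at most $3\eta$ per step.

A particle that starts at $e$ ends at $me$ with probability $q_n$, and at $-me$
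otherwise. Since $m/\Lambda=1/4$,
$$
\bigl|p(x_0)-\tfrac14(2q_n-1)\bigr|\le\Lambda^{-1}+3(M+1)\eta+o(1).
$$
Finally $M\eta\le CC_1n\,2^n\e^{-cC_1n}$, which tends to zero once $C_1>1/c$.
\end{proof}

\section{Approximation of the posterior measure}\label{sec:post}

Let $\cG$ now denote the vector of pressure values at finitely many points of $D$.
The data are $y=\cG(u)+\eta$, where $\eta$ is a centred Gaussian vector with positive
definite covariance $\Gamma$. Put $\Phi(u)=\frac12|\Gamma^{-1/2}(y-\cG(u))|^2$.

Let $\mu_0$ be any Borel probability measure on $C(\overline D)$. Let $P^N$ be any
Borel map of $C(\overline D)$ to itself, for example the truncation of a series.
Define probability measures by
$$
\frac{\ud\mu^y}{\ud\mu_0}(u)\propto\e^{-\Phi(u)},\qquad
\frac{\ud\mu^{y,N}}{\ud\mu_0}(u)\propto\e^{-\Phi(P^Nu)} .
$$
In \cite{CDS10,DS11} the Hellinger distance between such measures is estimated by
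means of Fernique's theorem. For flow driven by the boundary data, Theorem
\ref{t:mild} removes the need for exponential moments.

\begin{theorem}\label{t:post}
Let Assumption \ref{asp} hold with $f=g=0$. Put $\ell(u)^2=1+\|u\|_\infty$ if $d=2$.
If $d=3$, assume that $\mu_0(C^\nu(\overline D))=1$ for some $\nu\in(0,1]$, and put
$\ell(u)^2=1+\|u\|_\infty+\nu^{-1}\log(2+[u]_\nu)$. Then
$$
d_{\rm Hell}(\mu^y,\mu^{y,N})^2\le C\,\bbE^{\mu_0}\bigl[\ell(u)^2\,\|u-P^Nu\|_\infty^2\bigr],
$$
where $C$ depends only on $D$, $\phi$, $y$, $\Gamma$ and the observation points.
\end{theorem}

\begin{proof}
By the maximum principle $\cG$ is bounded, and hence so is $\Phi$. We claim that
$$
|\Phi(u)-\Phi(P^Nu)|\le C\ell(u)\|u-P^Nu\|_\infty .
$$
This is clear if $\|u-P^Nu\|_\infty\ge1$. Otherwise it follows from Theorem
\ref{t:mild} with $u_1=P^Nu$, $u_2=u$ and $R=1+\|u\|_\infty$. The two normalizing
constants are bounded below, and they differ by at most
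$\bbE^{\mu_0}|\Phi-\Phi\circ P^N|$. So the square roots of the two densities differ
in $L^2(\mu_0)$ by at most $C\|\Phi-\Phi\circ P^N\|_{L^2(\mu_0)}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

In three dimensions, with linear boundary data and no sources, we have shown that
the Lipschitz constant of an interior pressure value is $\exp(K^{1/3+o(1)})$, and the
upper bound holds for all data in Assumption \ref{asp}. The supremum norm of the log
permeability therefore cannot, by itself, supply the Lipschitz estimate used with
Gaussian priors. It does supply that estimate in the plane. The media that are
responsible are necessarily very finely structured: by Theorem \ref{t:mild}, for
fixed $\nu$ and large $K$, any pair as in Theorem \ref{t:lower} has
$[u_i]_\nu\ge\exp(\exp(cK^{1/3}))$.

We have not determined whether the factor $(\log K)^{2/3}$ in \eqref{eq:main} is
needed. It would also be of interest to prove the lower bound for general data, and
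to find the corresponding exponent in dimensions greater than three.

\appendix

\section{Nested convex functions}\label{app:convex}

An increasing sequence of convex functions can rise at a different place in each
step. The next lemma limits this when each function is close to a polygon with few
corners. It plays the part of the bounds of \cite{BV10,St13} for branching programs
of small width.

\begin{lemma}\label{l:convex}
Let $0<H\le1$, let $w\ge0$ be an integer, and let $I\subset[0,1]$ be a compact
interval. Let $U_0\le\dots\le U_n$ be convex $1$-Lipschitz functions on $I$ with
$\max_I(U_{k+1}-U_k)\ge H$ for $0\le k<n$. Suppose that each $U_k$ has at most $w$
nonoverlapping subintervals of deflection at least $H/16$. Then, for an absolute
constant $C$,
$$
n\le A_w\frac\Delta H,\qquad\text{where }\Delta=\max_I(U_n-U_0),\quad
A_w=\bigl(C\log(2/H)\bigr)^{2w+2}.
$$
\end{lemma}

\begin{proof}
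We use induction on $w$, with $A_{-1}=0$. We may assume $n\ge1$, so that $\Delta\ge H$.

If $U_{k+1}-U_k\ge H$ at a point within $H/4$ of an endpoint of $I$, then
$U_{k+1}-U_k\ge H/2$ at that endpoint. At most $4\Delta/H$ indices have this
property. The rest of $I$ is covered by $O(\log(2/H))$ intervals
$J=[\lambda_1,\lambda_2]$ whose concentric triples $[\lambda_0,\lambda_3]$ lie in $I$.
Fix such a $J$, and consider only the indices $k<n$ with $\max_J(U_{k+1}-U_k)\ge H$.

Let $l_k^-$ be the affine function that agrees with $U_k$ at $\lambda_0,\lambda_1$,
and $l_k^+$ the one that agrees with $U_k$ at $\lambda_2,\lambda_3$. Put
$W_k=\max\{l_k^-,l_k^+\}$. By convexity $W_k\le U_k$ on $J$. The values
$U_k(\lambda_i)$ increase with $k$, by at most $\Delta$ in total. Hence, summing over
all $0\le k<n$,
\begin{equation}\label{eq:W}
\sum_k\max_J|W_{k+1}-W_k|\le6\Delta .
\end{equation}
Put $\delta_k=\max_J(U_k-W_k)\in[0,2]$.

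First consider the indices with $\delta_k\le H/2$. If $k<k'$ are two of them, then
$H\le\max_J(U_{k'}-U_k)\le H/2+\max_J|W_{k'}-W_k|$. By \eqref{eq:W} there are at most
$1+12\Delta/H$ such indices.

The others fall into $O(\log(2/H))$ classes $\{k:\delta<\delta_k\le2\delta\}$, with
$\delta\ge H/2$. Cut a class into maximal consecutive blocks on which
$\max_J|W_k-W_{k_0}|\le\delta/2$, where $k_0$ is the first index of the block. By
\eqref{eq:W} there are at most $1+12\Delta/\delta$ blocks. Within a block,
$$
\max_J(U_k-U_{k_0})\le\Delta':=\min\{\Delta,\,5\delta/2\},
$$
and the sum of $\Delta'$ over the blocks is at most $31\Delta$.

Fix a block, and let $\lambda_*\in J$ maximize $U_{k_0}-W_{k_0}$. Since
$U_k\ge U_{k_0}$, every $k$ in the block satisfies
$(U_k-W_k)(\lambda_*)\ge\delta/2\ge H/4$. The function $U_k-l_k^-$ vanishes at
$\lambda_0$ and $\lambda_1$, and is at least $H/4$ at $\lambda_*$. So the chord of
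$U_k$ over $[\lambda_0,\lambda_*]$ exceeds $U_k$ by at least $H/8$ at $\lambda_1$. By
concavity of the difference, $\defl(U_k,[\lambda_0,\lambda_*])\ge H/16$. In the same
way $\defl(U_k,[\lambda_*,\lambda_3])\ge H/16$.

If $w=0$ this is impossible, so the classes are empty. If $w\ge1$, it shows that on
each of $[\lambda_1,\lambda_*]$ and $[\lambda_*,\lambda_2]$ the functions of the
block satisfy the deflection hypothesis with $w-1$ in place of $w$. Assign each index
of the block to one of these two intervals on which $U_{k+1}-U_k$ reaches $H$. By
monotonicity, the functions assigned to either interval form a sequence to which the
induction hypothesis applies. The block thus has at most $2+2A_{w-1}\Delta'/H$
indices, and the class has at most $C(1+A_{w-1})\Delta/H$.

Summing over the classes and the intervals $J$, we obtain
$n\le C\log^2(2/H)(1+A_{w-1})\Delta/H$. This closes the induction.
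\end{proof}

\section{From matrix to scalar coefficients}\label{app:iso}

The following is a form of the theorem of Marino and Spagnolo \cite{MS69}. We include
a proof because we need two coefficients at once and a linear bound on the contrast.

\begin{lemma}\label{l:iso}
Let $d=3$ and $f=g=0$. Let $A$ be a measurable symmetric matrix field on $D$ with
eigenvalues in $[\lambda_-,\lambda_+]\subset(0,\infty)$. Let $h:D\to[0,1]$ be
measurable, and let $s_1,s_2\in[0,1]$. For every $\delta>0$ there are
$a_1,a_2\in C^\infty(\overline D)$, with values in $[\lambda_-/4,\,4\e\lambda_+]$ and
$\|\log a_1-\log a_2\|_\infty\le|s_1-s_2|$, such that the pressures at $x_0$ for
$a_i$ and for $\e^{s_ih}A$ differ by less than $\delta$, $i=1,2$.
\end{lemma}

\begin{proof}
We use three standard facts about $G$-convergence of uniformly elliptic coefficients
\cite[Chapter 1]{Al02}. It is a local property. It is implied by convergence almost
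everywhere. Fine laminates of diagonal matrices, with layers normal to a coordinate
axis, converge to the diagonal matrix that has the harmonic mean in the normal
direction and the arithmetic means in the others. Under $G$-convergence the pressures
converge weakly in $H^1$, and hence at $x_0$ by the De Giorgi--Nash estimate. We may
therefore make finitely many successive approximations.

First replace $A$ and $h$ by their averages over the cells of a fine cubical grid.
In one cell, choose axes so that $A=\operatorname{diag}(\mu_1,\mu_2,\mu_3)$ with
$\mu_1\le\mu_2\le\mu_3$. For $0<k\le l$, the two numbers $l\pm\sqrt{l^2-lk}$ lie in
$[k/2,2l]$, and have arithmetic mean $l$ and harmonic mean $k$. Let $l_\pm$ be these
numbers for $(k,l)=(\mu_2,\mu_3)$. Put $k_-=\min\{\mu_1,l_-\}$ and
$k_+=2\mu_1-k_-$, so that $\mu_1/2\le k_\pm\le l_\pm$.

Laminating the two matrices $\operatorname{diag}(k_\pm,l_\pm,l_\pm)$ in equal
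proportions, normal to the second axis, gives $A$. Each of them is in turn obtained
by laminating, normal to the first axis, the two scalars associated with the pair
$(k_\pm,l_\pm)$. These scalars lie in $[\mu_1/4,4\mu_3]$.

Since $\e^{s_ih}$ is constant in each cell, the same scalar field, multiplied by
$\e^{s_ih}$, approximates $\e^{s_ih}A$ for both values of $i$. Finally, extend the
logarithms of the two fields by $\log\lambda_-$ outside $D$ and mollify them. This
preserves the stated bounds.
\end{proof}

\end{document}
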